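# Single-Cell Datasets Determine the Price of Privacy-Preserving Microdata

Claude

*Autonomous unpublished manuscript*

## Abstract

Abowd et al. showed that differentially private microdata must trade the accuracy of a total against the accuracy of its parts, and asked for a description of all such trade-offs. We give one for pure differential privacy. Take any workload of counting queries in which each record satisfies at most $k$ queries, and assign each query its own error target. Up to a factor depending only on $k$, microdata can meet the targets if and only if an explicit linear program is feasible. The program involves only the empty dataset and datasets made of copies of one record. For any fixed number of marginal tables we solve it in closed form. In particular, the best common per-query root mean squared error is $\Theta((1+\log(d_{\max}/d_{\min}))/\epsilon)$, where $d_{\max}$ and $d_{\min}$ are the largest and smallest table sizes. With structural zeros, we exhibit a new uncertainty principle that affects three tables but no two of them.

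## 1 Introduction

Statistical agencies that adopt differential privacy [5] are often required to publish microdata, from which users compute their own tables. Abowd et al. [1] showed that this format has a statistical price. For $d$ disjoint point queries and their sum, noisy answers can all have root mean squared error $O(1/\epsilon)$. Microdata that keep this accuracy for the sum must allow error $\Omega(\log(d)/\epsilon)$ on some point query.

Real workloads consist of many overlapping tables with different accuracy requirements, and [1] leaves the identification of all their trade-offs as an open problem. We use the same *per-query* criterion. Given a workload $Q$, we ask for which targets $(\alpha_q)_{q\in Q}$ a private algorithm can turn every dataset $x$ into microdata $\tilde x$ satisfying

$$\mathbb E\big[(q\cdot\tilde x-q\cdot x)^2\big]\le\alpha_q^2\qquad\text{for each }q\in Q.\tag{1}$$

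Suppose each record satisfies at most $k$ queries, as it does when $Q$ consists of $k$ tables. Every target must be $\Omega(1/\epsilon)$. Fitting microdata to Laplace measurements in the maximum norm, as in [3], achieves $O(k\log(2|Q|)/\epsilon)$. The whole price of microdata lies within this logarithmic gap, so a characterization cannot afford to lose a logarithm of the size of the workload.

Our characterization loses no factor that depends on the number of queries, the domain, the dataset or $\epsilon$. Its consequences include the following, for fixed $k$.

- **Single-cell datasets are the hardest.** If a private microdata algorithm meets the targets on datasets made of zero or more copies of one record, then another meets them, up to a constant, on all datasets. It is enough that the first algorithm has small *bias*.
- **All trade-offs can be computed.** Up to a constant, the achievable targets are described by a linear program whose size is polynomial in the number of cells and queries.
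- **For marginals, only table sizes matter.** Tables of different sizes conflict even when neither refines the other. Tables of equal size never conflict. For instance, microdata can reproduce all three two-way marginals of a $d\times d\times d$ table with per-query error $O(1/\epsilon)$ for every $d$.
- **There are other uncertainty principles.** With structural zeros, three tables can force error $\Omega(\log(d)/\epsilon)$ although any two of them allow $O(1/\epsilon)$.

The necessity of the linear program is elementary. The work lies in the matching algorithm, which discards most records in a balanced way and then adds nonnegative noise conditioned to be nearly realizable by microdata.

**Limitations.** The results concern pure differential privacy and worst-case datasets. The approximation factor is $k^{O(k)}$ in general, and polynomial in $k$ for totally unimodular workloads. We do not give an efficient implementation of the algorithm.

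## 2 Preliminaries

There are $N$ possible records. A dataset is a histogram $x\in\mathbb Z_{\ge0}^N$, and a *positively weighted dataset* is a vector in $\mathbb R_{\ge0}^N$. The dataset containing only record $i$ is $e_i$. Inequalities between vectors are coordinatewise, and logarithms are natural.

A counting query is a nonzero vector $q\in\{0,1\}^N$, with answer $q\cdot x$. A workload $Q$ is a finite collection of counting queries, and $W$ is the matrix with these rows. Let $Q(i)=\{q\in Q:q[i]=1\}$. Record $i$ *meets* a set $S\subseteq Q$ if $Q(i)\cap S\neq\emptyset$. Records that satisfy no query can be ignored, so we assume $1\le|Q(i)|\le k$.

Let $\Delta$ be the largest absolute value of a minor of $W$ of order at most $k$. Hadamard's inequality gives $1\le\Delta\le k^{k/2}$.

**Definition 1 (Differential privacy [5]).** An algorithm $M$ is $\epsilon$-DP if, for every dataset $x$, record $i$ and event $O$,
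$$e^{-\epsilon}P(M(x)\in O)\le P(M(x+e_i)\in O)\le e^{\epsilon}P(M(x)\in O).$$

Throughout, $0<\epsilon\le1$ and $\tau=\lfloor1/\epsilon\rfloor$. Thus $1/(2\epsilon)<\tau\le1/\epsilon$.

**Definition 2 (Achievable targets).** A vector $\alpha\in(0,\infty)^Q$ is *achievable* if some $\epsilon$-DP algorithm outputs a positively weighted dataset satisfying (1) for every dataset $x$.

Weights can be removed at small cost.

**Theorem 1 (Beck and Fiala [4]).** For every $y\in\mathbb R^N_{\ge0}$ there is $\tilde x\in\mathbb Z^N_{\ge0}$ with $|q\cdot\tilde x-q\cdot y|\le k$ for all $q\in Q$.

## 3 The Price of Microdata

**Definition 3 (Single-cell program).** The targets $\alpha$ are *feasible* if there are vectors $\mu,\nu_{i,t}\in\mathbb R_{\ge0}^N$, for each record $i$ and integer $t\ge1$, such that for all $q,i,t$,
$$q\cdot\mu\le\alpha_q,\qquad |q\cdot\nu_{i,t}-t\,q[i]|\le\alpha_q,\qquad \nu_{i,t}\le e^{\epsilon t}\mu.\tag{2}$$

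The vector $\mu$ stands for the average output on the empty dataset. The vector $\nu_{i,t}$ stands for the average output on $t$ copies of record $i$. It may place its weight on other records, provided that the workload can hardly tell the difference. All proofs are in the appendix.

### 3.1 Lower Bounds

**Theorem 2.** Achievable targets are feasible. The same conclusion holds if (1) is weakened to $|\mathbb E[q\cdot\tilde x]-q\cdot x|\le\alpha_q$ and is required only for datasets $x=te_i$ with $t\ge0$. Moreover, every solution of (2) satisfies
$$\alpha_q\ge\tau/4\qquad\text{and}\qquad q\cdot\mu\ge e^{-\epsilon\alpha_q-2}/\epsilon\qquad\text{for all }q\in Q.\tag{3}$$

To recover the principle of [1], give $d$ point queries the target $\alpha$ and their sum the target $\alpha_*$. Adding (3) over the point queries gives $\epsilon\alpha_*\ge d\,e^{-\epsilon\alpha-2}$.

### 3.2 Upper Bounds

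Our main result is the converse.

**Theorem 3.** There is an absolute constant $C_0$ with the following property. For every workload and every feasible $\alpha$, the targets $C_0k^8\Delta\cdot\alpha$ are achievable. They are achieved by an algorithm that outputs unweighted microdata.

**Remark 1.** The proof needs (2) only for $t=2^j\tau$ with $1\le 2^j\le\max(1,2\log N)$. This is a linear program in $(\alpha,\mu,\nu)$ with $O(|Q|+N^2\log\log N)$ variables.

**Remark 2.** The workload matrix of the union of two hierarchies (laminar families) is totally unimodular [16], so there $\Delta=1$. Some dependence on $k$ is unavoidable. Let the records be the nonempty subsets of $\{1,\dots,k\}$, with one membership query per element. Then $\alpha_q=1/\epsilon$ is feasible: put weight $1/\epsilon$ on each singleton in $\mu$, and take $\nu_{i,t}=t\sum_{j\in i}e_{\{j\}}$. Yet this workload requires error $\Omega(k/\epsilon)$ even without microdata [10].

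**Remark 3.** Theorems 2 and 3 together show that, for fixed $k$, the achievable worst-case biases and the achievable worst-case errors agree up to a constant, query by query. Accepting more variance cannot remove the bias of microdata.

## 4 Algorithms

Definition 1 contains two inequalities, and we enforce them by separate means. Thinning ensures that an extra person usually leaves almost no trace. One-sided noise hides that person when he or she does survive the thinning.

**Balanced thinning.** Independent subsampling would create errors that grow with the counts. Instead, we repeatedly double or delete people's weights while keeping every query nearly unchanged.

> **Algorithm 1: Thinning.** Input: a dataset $x$ of $n$ people with records $i_1,\dots,i_n$, and a power of two $m\ge2$.
>
> Set all weights $w_j=1$. For each cap $c=2,4,\dots,m$, put
> $$\theta=(c/m)^{3/4},\qquad\beta=\frac{\theta}{kc},\qquad\psi(r)=\prod_{q\in Q}\frac\beta\pi\operatorname{sech}(\beta r_q),$$
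> and perform the following round three times.
>
> 1. Call person $j$ *active* if $0<w_j<c$. Let $V$ be the matrix whose $j$th column is $w_jWe_{i_j}$ if $j$ is active, and $0$ otherwise.
> 2. Independently draw $\sigma'$ uniformly from $\{\pm\frac12\}^n$ and $r$ from the density $\psi$. Set $g=r-V\sigma'$.
> 3. Draw $\sigma\in\{\pm\frac12\}^n$ with probability proportional to $\psi(g+V\sigma)$.
> 4. Multiply the weight of each active person $j$ by $1+\sigma_j-\sigma'_j$.
>
> Return $\mathrm{Thin}(x)=\sum_jw_je_{i_j}$.

**Proposition 1.** There is an absolute constant $C\ge1$ such that the following hold for every dataset $x$, where $\hat x=\mathrm{Thin}(x)$.

(a) $\mathbb E[(q\cdot\hat x-q\cdot x)^2]\le(Ckm)^2$ for all $q\in Q$.

(b) For each record $i$ there are numbers $f(y,w)\ge0$, with $|f(y,0)-1|\le C/m$ and $\sum_{w=1}^mf(y,w)\le C/m$, such that every nonnegative function $\varphi$ satisfies
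$$\mathbb E\,\varphi(\mathrm{Thin}(x+e_i))=\mathbb E\sum_{w=0}^mf(\hat x,w)\,\varphi(\hat x+we_i).$$

**One-sided noise.** Put $a_q=5\alpha_q/\tau$ and $A=3200k^8\Delta$, and define
$$\mathcal Z=\big\{z\in\mathbb R_{\ge0}^Q:\ \text{some }y\in\mathbb R^N_{\ge0}\text{ has }|q\cdot y-z_q|\le Aa_q\text{ for all }q\big\}.$$
Let $X$ have independent exponential coordinates of mean $k$, and let $Z$ be $X$ conditioned on $X\in\mathcal Z$. The polyhedron $\mathcal Z$ contains the box $\prod_q[0,Aa_q]$, so this is well defined. The noise does not depend on the data.

**Proposition 2.**

(a) For every record $i$, number $s\ge0$ and event $O$, we have $P(Z+sWe_i\in O)\le e^sP(Z\in O)$.

(b) If $\alpha$ is feasible, then $P(Z_q\ge Aa_q+s)\le e^{-s/(2k)}$ for every $q\in Q$ and $s\ge0$.

Part (b) is the heart of the paper. The event $X\in\mathcal Z$ can be exponentially unlikely, and conditioning on it could let many small outliers push up one shared query. We show that feasibility prevents this.

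> **Algorithm 2: Microdata.** Let $m$ be the least power of two with $m\ge4C/\epsilon$.
>
> 1. Compute $Y=W\,\mathrm{Thin}(x)+mZ$, with $Z$ independent of the thinning.
> 2. Find the vector $y\ge0$ of least Euclidean norm with $|q\cdot y-Y_q|\le mAa_q$ for all $q$.
> 3. Round $y$ using Theorem 1 and return the result.

The algorithm never uses a solution of (2), which appears only in the accuracy analysis.

## 5 Applications

Let the records range over a product of finite attribute domains. For a set $F$ of attributes, let $d_F$ be the product of their domain sizes, with $d_\emptyset=1$. The *marginal* on $F$ is the table of $d_F$ queries that count each combination of values. Let the workload consist of the marginals on $k$ attribute sets, and give every cell of marginal $S$ the target $\alpha_S$.

**Theorem 4 (Marginals).** Consider the following conditions on numbers $b_S$, over all marginals $S,T$ in the workload:
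$$b_S\ge1,\qquad b_S\,e^{b_T}\ge d_T/d_S.\tag{4}$$

(a) If $\alpha$ is achievable, then $b=8\epsilon\alpha$ satisfies (4).

(b) If $b$ satisfies (4), then $3k^2b/\epsilon$ is feasible. Hence $O(k^{10}\Delta)\cdot b/\epsilon$ is achievable.

In particular, for fixed $k$, the best common target is $\Theta((1+\log(d_{\max}/d_{\min}))/\epsilon)$.

Thus the trade-offs among marginals are all pairwise. Each is the trade-off of [1], with the number of point queries replaced by a ratio of table sizes. Structural zeros change the picture.

**Theorem 5 (A three-way uncertainty principle).** Let $d\ge2$, and let the records be the triples in $\{0,\dots,d\}^3$ with exactly one zero. Any two of the three one-way tables can be released as microdata with per-query root mean squared error $O(1/\epsilon)$. Releasing all three requires error $\Omega(\log(d)/\epsilon)$ on some query.

These three tables have equal sizes, and none of their queries is contained in another.

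## 6 Related Work

The closest work is [1], whose lower bounds use a technique of Balcer and Vadhan [2]. It treats one sum with its parts, and gives upper bounds at the two ends of that trade-off. It also covers approximate and concentrated differential privacy, which we do not. The bias caused by nonnegativity is studied in [13, 17], and nonnegative reconstruction of marginals in [15].

General guarantees for private synthetic data, from [3] to the recent [6, 18], concern the maximum error over all queries. For a single table of $d$ cells, the maximum error is already of order $\log(d)/\epsilon$, while the per-query error is $O(1/\epsilon)$. We know of no earlier characterization of per-query targets for general overlapping tables with a loss independent of their size.

Several ingredients have precedents. Randomly dropping inputs and adding nonnegative noise is used to obtain pure privacy in the shuffle model [7]. Repeated low-discrepancy halving is classical [12], and stationary random walks are used for vector balancing in [11]. Second-order bounds on log-likelihoods also appear, in a different way, in [18]. Conditioning a mechanism on constraints is studied in [8]. Our analysis of the conditioned noise is a Peierls argument, with a tree count of the kind used for the Lovász local lemma [9, 14]. Here the dependencies have unbounded degree, and the linear program takes the place of a degree bound.

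## 7 Conclusions, Future Work, and Broader Impact

For any fixed number of tables, one linear program describes every per-query trade-off of pure differentially private microdata up to a constant. Natural next questions are whether the factor can be polynomial in $k$ for all workloads, whether an efficient algorithm attains it, and what replaces (2) under concentrated differential privacy. The instance-optimality question of [1] is not addressed here.

**Broader impact.** Theorem 2 loses no constant. An agency can therefore use infeasibility of (2) as a certificate, obtained without touching confidential data, that proposed accuracy targets cannot be guaranteed. The constants in Theorem 3 are too large for deployment.

## A Appendix

### A.1 Proof of the Lower Bound

**Proof of Theorem 2.** Given the algorithm $M$, put $\mu=\mathbb E\,M(0)$ and $\nu_{i,t}=\mathbb E\,M(te_i)$. These are finite because every record satisfies some query. The first two constraints in (2) are the bias bounds, which (1) implies. Applying Definition 1 $t$ times shows that the law of $M(te_i)$ is at most $e^{\epsilon t}$ times the law of $M(0)$. The outputs are nonnegative, so the third constraint follows.

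Now take any solution of (2), a query $q$, and a record $i$ with $q[i]=1$. Then
$$t-\alpha_q\le q\cdot\nu_{i,t}\le e^{\epsilon t}\,q\cdot\mu\le e^{\epsilon t}\alpha_q.$$
Taking $t=\tau$ gives $\alpha_q\ge\tau/(1+e)\ge\tau/4$. Taking an integer $t\in[\alpha_q+1/\epsilon,\ \alpha_q+2/\epsilon]$ gives the bound on $q\cdot\mu$. ∎

### A.2 Proof of the Upper Bound

#### Thinning

**Proof of Proposition 1.** (a) Given the history, the joint density of $(g,\sigma,\sigma')$ in one round is
$$4^{-n}\,\frac{\psi(g+V\sigma)\,\psi(g+V\sigma')}{\Psi(g)},\qquad\text{where }\Psi(g)=2^{-n}\sum_{\sigma''}\psi(g+V\sigma'').\tag{5}$$
This is symmetric in $\sigma$ and $\sigma'$. Hence $g+V\sigma$, like $g+V\sigma'$, has density $\psi$. The round changes the vector of answers by the difference of these two vectors, so each answer changes by $O(1/\beta)$ in $L^2$. By the triangle inequality, the total change is $\sum_cO(kc^{1/4}m^{3/4})=O(km)$.

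(b) Add a person with record $i$. Let $\omega$ list, for every round, the vector $g$ and the signs of the original $n$ people. Then $\omega$ determines all the weights of those people.

Consider one round. Let $v$ be the extra person's column, so that $\beta\|v\|_1\le\theta\le1$. Define
$$\rho_\pm(r)=\frac{\psi(r\pm v/2)}{\psi(r)},\qquad\bar\rho=\frac{\rho_++\rho_-}{2}.$$
The first two derivatives of $\log\operatorname{sech}$ are bounded by $1$ in absolute value. Therefore $|\log\rho_\pm|\le\theta$ and $|\log(\rho_+\rho_-)|\le\theta^2$. Since $\bar\rho=\sqrt{\rho_+\rho_-}\cosh(\frac12\log(\rho_+/\rho_-))$, we get $|\log\bar\rho|\le\theta^2$.

Let $\Psi'$ be the normalizer in (5) with the extra person included. The ratio $\Psi'/\Psi$ is a weighted average of values of $\bar\rho$, so $|\log(\Psi'/\Psi)|\le\theta^2$. If the extra person's signs are $b,b'\in\{+,-\}$, the density of the round is (5) multiplied by
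$$\tfrac14\,\rho_b(g+V\sigma)\,\rho_{b'}(g+V\sigma')\,\Psi(g)/\Psi'(g).$$
Each of these four factors is at most $e^{3\theta}/4$, and their sum lies in $[e^{-3\theta^2},e^{3\theta^2}]$. If the extra person is inactive, each factor equals $1/4$.

Fix $\omega$. Give each sequence of the extra person's signs a *mass* equal to the product of its factors. The sum of $\theta$ over all rounds is $O(1)$. So after any number of rounds, each mass is at most a constant times the probability of that sequence under uniform signs.

Under uniform signs, the person's weight is a martingale of mean $1$ whose values are zero or powers of two up to the current cap. Let $p_c$ be the probability that it is positive after the rounds with cap $c$, with $p_1=1$. A survivor either has weight $c$ or has survived three active rounds with this cap. Hence
$$p_c\le1/c+(3/4)^3p_{c/2},$$
and by induction $p_c\le7/c$.

It follows that the mass on positive weights is $O(1/c)$ before each round with cap $c$. That round changes the total mass by $O(\theta^2/c)$. The final total mass therefore differs from $1$ by at most
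$$\sum_cO\big(c^{1/2}m^{-3/2}\big)=O(1/m),$$
and the final mass on positive weights is $O(1/m)$.

Let $f_\omega(w)$ be the final mass on weight $w$. The joint density of $(\omega,w)$ on input $x+e_i$ is $f_\omega(w)$ times the density of $\omega$ on input $x$. Taking $f(y,w)=\mathbb E[f_\omega(w)\mid\hat x=y]$ completes the proof. ∎

#### Lemmas for the noise

Assume that $\alpha$ is feasible. We first rescale a solution of (2). Replace $\mu$ by $\mu/\tau+\mathbf 1/N$ and $\nu_{i,t}$ by $\nu_{i,t\tau}/\tau$. Since $\alpha_q\ge\tau/4$, we now have $\mu>0$ and, for $t\in\{1,2,4,\dots\}$,
$$a_q\ge1,\qquad q\cdot\mu\le a_q,\qquad|q\cdot\nu_{i,t}-t\,q[i]|\le a_q,\qquad0\le\nu_{i,t}\le e^t\mu.\tag{6}$$
For $t\ge2\log N$ one can simply take $\nu_{i,t}=te_i$, which justifies Remark 1. In the lemmas below, $t$ always denotes a power of two.

For $S\subseteq Q$ write $a(S)=\sum_{q\in S}a_q$, and likewise $z(S)$ and $X(S)$. For queries $p,q$ and a set $U\subseteq Q$, put
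$$\mu(p,q)=\sum_ip[i]\,q[i]\,\mu[i],\qquad\mu(U,q)=\sum_{p\in U}\mu(p,q).$$
Each record satisfies at most $k$ queries, so
$$\sum_q\mu(p,q)\le ka_p.\tag{7}$$
We use the constants
$$\gamma=\frac1{k\Delta},\qquad\kappa=\frac{10k^2}{\gamma},\qquad K=8k^3\kappa,\qquad L=10kK.$$
With these choices, $A=4kL$.

The first lemma makes an approximate substitute for a record exact.

**Lemma 1.** Let $R\subseteq Q(i)$ be nonempty. Suppose $y\ge0$ and $|q\cdot y-1|<\gamma$ for all $q\in R$. Then some $\eta\ge0$, supported within the support of $y$, has $q\cdot\eta=1$ for all $q\in R$.

*Proof.* Otherwise Farkas' lemma gives $h\in\mathbb R^R$ with
$$\sum_{q\in R}h_q\,q[j]\ge0\quad\text{whenever }y[j]>0,\qquad\sum_{q\in R}h_q\,q[i]\le-1.$$
Take a basic solution of the equations that define a minimal face of this polyhedron. Only one right-hand side is nonzero, so Cramer's rule expresses each nonzero $|h_q|$ as a minor of $W$ (or $1$) divided by a nonzero integer. Thus $|h_q|\le\Delta$, and
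$$1\le\sum_{q\in R}h_q(q\cdot y-1)<k\Delta\gamma=1,$$
a contradiction. ∎

The next lemma is the main use of feasibility. Given two disjoint sets of queries $U$ and $H$, either some part of $H$ has a short description starting from $U$, or every record has a substitute that agrees with it on $H$ and avoids $U$.

**Lemma 2.** There are families $\mathcal B(u)$ of nonempty subsets of $Q$, one for each $u\in Q$, with
$$\sum_{B\in\mathcal B(u)}e^{-Ka(B)}\le1\tag{8}$$
and with the following property. Say that $B$ *attaches* to $U$ if $B\cap U=\emptyset$ and there is $u$ with $B\in\mathcal B(u)$ and $\mu(U,u)\ge e^{-Ka(B)}$. Let $U,H\subseteq Q$ be disjoint, and suppose that no subset of $H$ attaches to $U$. Then for every record $i$ there is $\eta\ge0$ with
$$q\cdot\eta=q[i]\ \ \text{for }q\in H,\qquad q\cdot\eta=0\ \ \text{for }q\in U.$$

*Proof.* **Step 1: the families.** Let $N_t(u)$ be the set of queries reachable from $u$ in at most $k-1$ steps, where a step from $p$ to $q$ requires $a_p\le2t$ and $\mu(p,q)\ge e^{-4t}$. By (7), each step has at most $2kte^{4t}$ choices. Hence
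$$|N_t(u)|\le(2kte^{4t})^k\le e^{5k^2t}.$$

A *$t$-filler* of a set $T\subseteq Q$ is a vector $\nu$, supported on records that meet $T$, such that
$$0\le\nu\le e^t\mu\qquad\text{and}\qquad\big|q\cdot\nu-t\,\mathbf 1[q\in T]\big|\le2a_q\ \text{ for all }q.$$
For each pair $(T,t)$ that has a filler, fix one filler $\nu$ once and for all. Define the nested sets
$$P_\lambda(T,t)=\{q\notin T:\ q\cdot\nu>2\lambda a_q\},\qquad0<\lambda<1.$$
The family $\mathcal B(u)$ consists of the following sets, over all $t$.

1. The singletons $\{v\}$ with $v\in N_t(u)$ and $\kappa a_v\ge t$.
2. The sets $B\subseteq P_\lambda(T,t)$ with $\kappa a(B)\ge t+|P_\lambda(T,t)|$, where $0<\lambda<1$, and $T\subseteq N_t(u)$ has a $t$-filler and $1\le|T|\le k$.

For each $t$ there are at most $e^{5k^3t}$ choices of $v$, and at most as many choices of $T$. For each $T$ there is at most one set $P_\lambda$ of each size $\ell$. The sum in (8) is therefore at most
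$$\sum_te^{5k^3t}e^{-8k^3t}\Big(1+\sum_{\ell\ge1}2^\ell e^{-8\ell}\Big)\le1.$$

Both kinds of sets have $4t\le Ka(B)$. So a set in $\mathcal B(u)$ defined at scale $t$ attaches to $U$ whenever it is disjoint from $U$ and $\mu(U,u)\ge e^{-4t}$.

**Step 2: splitting a record.** Fix $U$, $H$ and $i$. If $i$ does not meet $U$, take $\eta=e_i$. Otherwise, define a graph $G_t$ whose vertices are the queries $q\in Q(i)\setminus U$ with $a_q\le t$, together with one extra vertex $U$. Join $p$ to $q$ if $\mu(p,q)\ge e^{-2t}$, and join $U$ to $q$ if $\mu(U,q)\ge e^{-2t}$. These graphs increase with $t$. Since $\mu[i]>0$, every query in $Q(i)\setminus U$ is eventually joined to $U$.

For $v\in Q(i)\cap H$, let $t=t(v)$ be least such that $v$ is connected to $U$ in $G_{2t}$. The component of $v$ in $G_{2t}-U$ contains a query $u$ with $\mu(U,u)\ge e^{-4t}$, and this component lies in $N_t(u)$. The set $\{v\}$ does not attach to $U$, so
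$$1\le a_v<t(v)/\kappa.\tag{9}$$
In particular $t\ge2$, $ke^{-t}\le1$, and $v$ is a vertex of $G_t$.

Let $T$ be the component of $v$ in $G_t$. By minimality of $t$, it does not contain the vertex $U$, and so $T\subseteq N_t(u)$. Every $v'\in T\cap H$ has $t(v')=t$ and yields the same $T$. Thus the sets $T\cap H$ obtained in this way partition $Q(i)\cap H$.

It now suffices to find, for each such $T$, a vector $\eta_T\ge0$ with answer $1$ on $T\cap H$ and answer $0$ on $U\cup(H\setminus T)$. Their sum is the required $\eta$.

**Step 3: $T$ has a $t$-filler.** Restrict $\nu_{i,t}$ to the records that meet $T$. We check its answer to each query $q$.

- If $q\in T$, the answer is unchanged, and so is within $a_q$ of $t$.
- If $q\notin Q(i)$, the answer is at most $a_q$.
- If $q\in Q(i)\setminus T$ and $a_q>t$, the answer is at most $t+a_q\le2a_q$.
- Any remaining $q$ lies in $U$ or in another component of $G_t$. Then $\mu(q,p)<e^{-2t}$ for all $p\in T$, so the answer is at most $ke^{-t}\le a_q$.

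So a filler exists. Let $\nu$ be the one fixed for $(T,t)$ in Step 1. Since $a_p\le t$ for $p\in T$, its total weight is at most $3kt$. Hence $\sum_qq\cdot\nu\le3k^2t$.

**Step 4: making the filler exact.** We claim that $\sum_{q\in H\setminus T}q\cdot\nu\le\gamma t/2$. If not, then writing $P_\lambda=P_\lambda(T,t)$, we have
$$\int_0^1a(P_\lambda\cap H)\,d\lambda=\frac12\sum_{q\in H\setminus T}q\cdot\nu>\frac{\gamma t}4,\qquad\int_0^1\big(t+a(P_\lambda)\big)\,d\lambda\le\frac52k^2t.$$
So some $\lambda$ has $\kappa\,a(P_\lambda\cap H)\ge t+a(P_\lambda)\ge t+|P_\lambda|$. Then $P_\lambda\cap H$ attaches to $U$, contrary to our hypothesis. This proves the claim.

The weight of $\nu$ on records that meet $U$ is at most $e^t\sum_{p\in T}\mu(U,p)\le ke^{-t}\le1$. Delete from $\nu$ all records that meet $U\cup(H\setminus T)$, and call the result $\nu'$. For $q\in T\cap H$, inequality (9) gives
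$$|q\cdot\nu'-t|\le2a_q+1+\frac{\gamma t}2<\frac{3t}\kappa+\frac{\gamma t}2<\gamma t.$$
Lemma 1, applied to $\nu'/t$ with $R=T\cap H$, provides $\eta_T$. ∎

Fix a query $q_0$. A *cluster* is a set obtained from $\{q_0\}$ by repeatedly (possibly zero times) adding a set that attaches to the current set.

**Lemma 3.** $\sum_{S\text{ a cluster}}e^{-3Ka(S)}\le1$.

*Proof.* For a query $p$ and a nonempty set $B\subseteq Q$, put
$$\pi(p,B)=e^{-Ka(B)}\sum_{u:\,B\in\mathcal B(u)}\mu(p,u).$$
By (7) and (8), $\sum_B\pi(p,B)\le ka_p$. If $B$ attaches to $U$, then $\sum_{p\in U}\pi(p,B)\ge e^{-2Ka(B)}$.

A *tree rooted at $p$* consists of a collection of distinct sets $B$, together with a tree rooted at each element of each $B$. Its weight is $e^{-ka_p}\prod_B\pi(p,B)$ times the weights of these subtrees. Let $F_h(p)$ be the total weight of such trees of height at most $h$. Then $F_0(p)=e^{-ka_p}\le1$, and by induction
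$$F_{h+1}(p)=e^{-ka_p}\prod_B\Big(1+\pi(p,B)\prod_{p'\in B}F_h(p')\Big)\le1.$$

For each cluster $S$, fix one sequence of sets that builds it. Choose for each added set a parent among the queries already present. Different choices give different trees rooted at $q_0$, each containing every query of $S$ exactly once and no other query. Their total weight is at least $e^{-ka(S)-2Ka(S)}\ge e^{-3Ka(S)}$. Different clusters give different trees, and all trees rooted at $q_0$ have total weight at most $1$. ∎

The last lemma shows that the noise on a suitable cluster can be erased without leaving $\mathcal Z$.

**Lemma 4.** Let $z\in\mathcal Z$, and let $S$ be a cluster that maximizes $z(S)-La(S)$. Then there is $y\ge0$ with
$$q\cdot y=0\ \ \text{for }q\in S,\qquad|q\cdot y-z_q|\le Aa_q\ \ \text{for }q\notin S.\tag{10}$$

*Proof.* Consider the polyhedron of vectors $y\ge0$ that satisfy the constraints for $q\notin S$. It is nonempty because $z\in\mathcal Z$. Call a query $q\notin S$ *high* if $z_q>Aa_q$, and *full* if $q\cdot y=z_q+Aa_q$. For a query that is not high, the lower constraint on $q\cdot y$ holds automatically.

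Choose $y$ in the polyhedron to minimize $\sum_{q\in S}q\cdot y$ and, subject to that, the number of full queries. Starting from $S$, add attaching sets that consist of high or full queries for as long as possible. This yields a cluster $U=S\cup E$, with $E$ disjoint from $S$. Let $H$ be the set of high or full queries outside $U$. No subset of $H$ attaches to $U$.

We claim that *every record $i$ with $y[i]>0$ that meets $U$ satisfies a high query in $E$.* Suppose $i$ is a counterexample. Take $\eta$ from Lemma 2 and let $y'=y+\delta(\eta-e_i)$, which is nonnegative for small $\delta>0$. The answers change as follows.

- Answers on $H$ and on $U\setminus Q(i)$ are unchanged.
- Answers on $U\cap Q(i)$ decrease by $\delta$, and none of these queries is high.
- All other queries are neither high nor full. For small $\delta$ they still satisfy their constraints and do not become full.

So $y'$ lies in the polyhedron and has no new full query. If $i$ meets $S$, the objective has decreased. Otherwise the objective is unchanged and $i$ satisfies a query in $E$. That query is not high, so it was full, and it is no longer full. Both cases contradict the choice of $y$, which proves the claim.

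Suppose now that the minimum is positive. Then some record in the support of $y$ meets $S$, so $E\ne\emptyset$ by the claim. The claim also gives
$$\sum_{q\in E}q\cdot y\ \le\ k\sum_{q\in E\text{ high}}q\cdot y\ \le\ 2k\,z(E),$$
where we used $q\cdot y\le z_q+Aa_q\le 2z_q$ for high $q$. Every $q\in E$ is high or full, so $Aa_q\le z_q+q\cdot y$. Summing over $E$ gives $4kL\,a(E)\le3k\,z(E)$. Hence $z(E)>La(E)$, and the cluster $U$ contradicts the choice of $S$. ∎

#### Completing the proof

**Proof of Proposition 2.** (a) If $z-sWe_i\in\mathcal Z$ with witness $y$, then $z\in\mathcal Z$ with witness $y+se_i$. The density of $Z$ is proportional to $e^{-\|z\|_1/k}$ on $\mathcal Z$, and $\|We_i\|_1\le k$. So the density at $z-sWe_i$ is at most $e^s$ times the density at $z$.

(b) Fix $q_0$. For a cluster $S$, let $R_S$ be the event that (10) has a solution $y\ge0$ when $z=X$. This event depends only on the coordinates outside $S$. If $R_S$ holds and $X_q\le Aa_q$ for all $q\in S$, then $X\in\mathcal Z$. By independence,
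$$P(X\in\mathcal Z)\ge2^{-|S|}P(R_S).$$

If $X\in\mathcal Z$ and $X_{q_0}\ge La_{q_0}+s$, then the cluster $S$ of Lemma 4 satisfies both $R_S$ and $X(S)\ge La(S)+s$. For each fixed $S$ these two events are independent. Since $\mathbb E\,e^{X_q/(2k)}=2$, the second has probability at most $2^{|S|}e^{-5Ka(S)-s/(2k)}$. A union bound, the inequality $|S|\le a(S)$, and Lemma 3 give
$$P(Z_{q_0}\ge La_{q_0}+s)\le e^{-s/(2k)}\sum_S4^{|S|}e^{-5Ka(S)}\le e^{-s/(2k)}.$$
The result follows because $L\le A$. ∎

**Proof of Theorem 3.** We analyze Algorithm 2.

*Privacy.* Fix an event $O$ and put $\varphi(y)=P(Wy+mZ\in O)$. By Proposition 2(a), $\varphi(y+we_i)\le e\,\varphi(y)$ for $0\le w\le m$. Proposition 1(b) then gives
$$\Big(1-\frac Cm\Big)P_x(Y\in O)\ \le\ P_{x+e_i}(Y\in O)\ \le\ \Big(1+\frac{(1+e)C}m\Big)P_x(Y\in O).$$
Since $C/m\le\epsilon/4$, the vector $Y$ is $\epsilon$-DP. The remaining steps are postprocessing.

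*Accuracy.* If $y_0$ witnesses $Z\in\mathcal Z$, then $\hat x+my_0$ satisfies the constraints of Step 2, so that step always succeeds. The output satisfies
$$|q\cdot\tilde x-q\cdot x|\le k+mAa_q+mZ_q+|q\cdot\hat x-q\cdot x|.$$
By Propositions 1(a) and 2(b), the right side has $L^2$ norm $O(mAa_q)$. Since $m=O(\tau)$, this is $O(k^8\Delta\,\alpha_q)$. ∎

### A.3 Proofs of the Applications

**Proof of Theorem 4.** (a) Take a solution of (2). By (3), $b_S\ge2\epsilon\tau\ge1$. Each marginal partitions the records, so
$$d_T\,e^{-\epsilon\alpha_T-2}/\epsilon\le\|\mu\|_1\le d_S\,\alpha_S.$$
This implies (4), because $e^2<8$.

(b) Let $D=\min_Sd_Sb_S$. By (4), every marginal has $D/b_S\le d_S\le De^{b_S}$. Let $\mu$ be uniform with total weight $D$, so that each cell of marginal $S$ has weight at most $b_S$.

For each record $i$ and real $s>0$, we construct $\nu$ with $0\le\nu\le e^{3ks}\mu$ whose answers on each marginal $S$ are within $kb_S$ of those of $se_i$. This suffices: take $s=\epsilon t/(3k)$ and multiply both $\mu$ and $\nu$ by $3k/\epsilon$.

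Call a marginal *strict* if $b_S<s$. If none is strict, take $\nu=0$. Otherwise $s>1$. For a group $G$ of strict marginals, let $F(G)$ be the union of their attribute sets, and put $\Lambda(G)=s^2d_{F(G)}/D$.

Begin with singleton groups, for which $\Lambda\le s^2e^s\le e^{2s}$. Merge two groups $G,G'$ whenever some $S\in G'$ has $d_{S\setminus F(G)}\le s$. Since $d_S\ge D/s$, such a merge satisfies
$$d_{F(G\cup G')}\le d_{F(G)}\,d_{S\setminus F(G)}\,\frac{d_{F(G')}}{d_S}\le\frac{s^2}D\,d_{F(G)}\,d_{F(G')}.$$
Thus $\Lambda(G\cup G')\le\Lambda(G)\Lambda(G')$. When no further merge is possible, every group has $\Lambda(G)\le e^{2ks}$.

For each final group $G$, spread weight $s$ uniformly over the records that agree with $i$ on $F(G)$. Let $\nu$ be the sum of these vectors. Each is at most $(s\,d_{F(G)}/D)\mu\le e^{2ks}\mu$, so $\nu\le e^{3ks}\mu$.

On a strict marginal $S$, the group containing $S$ reproduces the answers of $se_i$ exactly. Any other group $G$ adds at most $s/d_{S\setminus F(G)}<1$ to each cell. So the error is at most $k\le kb_S$. On any other marginal, both answers lie in $[0,ks]$, and $ks\le kb_S$. This completes the construction.

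For a common value $b\ge1$, condition (4) reads $be^b\ge d_{\max}/d_{\min}$, which gives the last statement. ∎

**Proof of Theorem 5.** Suppose that a common target $\alpha$ is achievable for all three tables, and take a solution of (2). Every record lies in one of the three zero cells, so $\|\mu\|_1\le3\alpha$. Adding (3) over the cells of one table gives $\|\mu\|_1\ge d\,e^{-\epsilon\alpha-2}/\epsilon$. Together with $\alpha\ge\tau/4$, this yields $\alpha=\Omega(\log(d)/\epsilon)$.

Two tables see a record only through a pair $(j,\ell)\ne(0,0)$, and all such pairs occur. Choose one record for each pair, and let $\mu$ give it weight $2/(\epsilon d)$. Every cell then has weight at most $4/\epsilon$. Consider $t$ copies of a record with pair $(j,\ell)$.

- If $\epsilon t\le d$, put weight $t/d$ on each of $(j,1),\dots,(j,d)$, and add weight $t/d$ on each of $(1,\ell),\dots,(d,\ell)$. Every answer is correct to within $t/d\le1/\epsilon$. Every weight is at most $2t/d\le e^{\epsilon t}\cdot2/(\epsilon d)$.
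- If $\epsilon t>d$, put weight $t$ on $(j,\ell)$. The answers are exact, and the weight is allowed because $\epsilon td\le(\epsilon t)^2\le e^{\epsilon t}$.

So the target $4/\epsilon$ is feasible, and Theorem 3 applies with $k=2$. ∎
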